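# Task Allocation for Computationally Constrained Stream Processing on Any Number of Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream processing platform must distribute the tasks of an application over a limited number of machines, and tasks that share a machine slow each other down. Eidenbenz and Locher formalized this problem and gave an $O(n^{O(1/c)})$-approximation for $n$ tasks and $c$ resources. They assume that the streaming graph is series-parallel-decomposable (SPD) and that communication raises the cost of every allocation by at most a constant factor $\kappa$.

Under the same assumptions, we achieve the ratio $(1+\varepsilon)\kappa$ for every $c$, in polynomial time for each fixed $\varepsilon>0$. Without communication costs, this is a polynomial-time approximation scheme. If the graph is merely acyclic, we achieve $(4+\varepsilon)\kappa$. For every fixed rational $\kappa>1$ and two resources, it is NP-hard to guarantee a ratio below $(\kappa+1)/2$ on SPD graphs or below $\kappa$ on acyclic graphs. For unrestricted communication costs, we give an $O(\sqrt{n\log n})$-approximation on all acyclic graphs.

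## I. Introduction

Applications such as network monitoring and industrial control process data while it is being produced. They consist of long-running tasks that pass data items along the edges of an acyclic graph, and their latency depends on where the tasks are placed. Putting two tasks on one machine saves communication, but each of them then receives less processing power.

Eidenbenz and Locher [1] proposed a model of this trade-off and showed that optimal allocation is NP-hard. Their main theorem concerns series-parallel-decomposable (SPD) graphs that are *computationally constrained*, which means that transfers raise the cost of any allocation by at most a constant factor $\kappa$. With this factor made explicit, their approximation ratio is $O(\kappa n^{2/c})$. This bound is constant for $c\in\Omega(\log n)$, but polynomial in $n$ for a cluster of fixed size. They ask what can be guaranteed on arbitrary acyclic graphs, and they show that natural greedy strategies do not beat the trivial ratio $O(n)$ when transfer costs are large.

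Our main result is a deterministic $(1+\varepsilon)\kappa$-approximation for computationally constrained SPD graphs and every number of resources (Theorem III.9). For computationally constrained acyclic graphs, we obtain $(4+\varepsilon)\kappa$ (Theorem III.2). Unless P = NP, no polynomial-time algorithm has a ratio below $(\kappa+1)/2$ in the first setting or below $\kappa$ in the second (Theorem II.2). The best achievable ratio is thus determined to within factors of two and four, respectively. Finally, we give an $O(\sqrt{n\log n})$-approximation for acyclic graphs with arbitrary transfer costs (Theorem III.10).

Section II contains the model and the lower bounds, and Section III develops the algorithms. Section IV discusses earlier work and the origin of our tools. Section V concludes.

## II. Model

We recall the definitions of [1] and then prove the lower bounds.

### A. Task Allocation

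An instance consists of a directed acyclic graph $G=(V,E)$ with $n\ge2$ tasks, rational task weights $w(v)>0$, rational edge weights $b(e)\ge0$, and $c$ resources. An *allocation* $r$ maps tasks to resources. The *size* $n(R)$ of a resource $R$ is the number of tasks mapped to it. An edge is *cut* if its endpoints are on different resources. The streaming cost of $r$ is

$$d(r):=\max_P\Big(\sum_{v\in P}w(v)\,n(r(v))+\sum_{e\in P\text{ cut}}b(e)\Big),$$

where $P$ ranges over the paths from a source to a sink. Let $\hat d(r)$ be the same expression without the edge weights. We denote the minima of $d$ and $\hat d$ by $\mathrm{OPT}$ and $\widehat{\mathrm{OPT}}$.

**Definition II.1.** An instance is *$\kappa$-constrained* if $d(r)\le\kappa\,\hat d(r)$ for every allocation $r$.

The computationally constrained instances of [1] are those with $\kappa\in O(1)$. On a $\kappa$-constrained instance,

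$$\hat d(r)\le\rho\,\widehat{\mathrm{OPT}}\quad\text{implies}\quad d(r)\le\rho\kappa\,\mathrm{OPT}.\tag{1}$$

### B. Series-Parallel-Decomposable Graphs

The parallel composition $G_1\circ_pG_2$ is the disjoint union of $G_1$ and $G_2$. The serial composition $G_1\circ_sG_2$ additionally joins every sink of $G_1$ to every source of $G_2$. A graph is *SPD* if it can be built from single tasks by these operations. The construction is recorded in a binary *SPD tree* whose leaves are the tasks. Such a tree can be found in linear time [2].

### C. General Bounds

A factor linear in $\kappa$, as in (1), is unavoidable.

**Theorem II.2.** *Fix a rational $\kappa>1$. On $\kappa$-constrained instances with $c=2$, it is NP-hard to approximate $\mathrm{OPT}$ within any constant smaller than $\kappa$. If $G$ must also be SPD, this holds for any constant smaller than $(\kappa+1)/2$.*

*Proof.* A Label Cover instance has variables over a finite alphabet and constraints, each of which lists the allowed label pairs for two distinct variables. For every integer $q\ge2$ there is an alphabet for which it is NP-hard to distinguish satisfiable instances from those in which no assignment satisfies more than a $1/q^2$ fraction of the constraints [3], [4]. We may assume that each constraint allows some pair.

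Following the idea of [5], we build an auxiliary graph $H$ with terminals $s$ and $t$. It has one $s$–$t$ path per constraint, and these paths are internally disjoint. The edges of a path correspond to the allowed pairs. A *conflict* is a sequence of $q$ edges of $H$ that give $q$ distinct labels to one variable. There are polynomially many conflicts.

Consider two-colorings of $H$ in which $s$ and $t$ differ. A satisfying assignment yields a coloring in which only the edges of the chosen pairs are bichromatic. Every conflict then has at most one bichromatic edge. In the negative case, every such coloring has a conflict consisting of bichromatic edges. Otherwise, the bichromatic edges would give each variable at most $q-1$ labels. Every path has a bichromatic edge, so choosing among these labels at random would satisfy an expected fraction of at least $1/(q-1)^2$ of the constraints.

Let $\beta:=(\kappa-1)/2$. For each conflict $(e_1,\dots,e_q)$, create a directed path $v_1,\dots,v_{2q}$, where $v_{2i-1}$ and $v_{2i}$ *represent* the two endpoints of $e_i$. The edges $(v_{2i-1},v_{2i})$ have weight $\beta/q$, and the others have weight $0$. Let $\beta_i$ be $\beta$ minus the total edge weight from $v_1$ to $v_i$. Give $v_i$ a new successor $v_i'$ through an edge of weight $\beta_i$. This gadget is an out-tree and hence SPD.

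Let $\Gamma$ be the parallel composition of the gadgets, $n_0:=|V(\Gamma)|+|V(H)|$, and $K:=qn_0$. Let $A$ and $B$ consist of $K$ and $2q\lceil1+\beta\rceil K$ isolated tasks. Regarding $V(H)$ as a set of isolated tasks, define

$$G:=A\circ_s(\Gamma\circ_pB)\circ_sV(H).$$

The edge from $v_i'$ to the node represented by $v_i$ has weight $\beta_i$. The edges from $B$ to $t$ have weight $\beta$, and all other new edges have weight $0$. Tasks in $A$ have weight $1/K$, task $s$ has weight $1/(qK)$, and all other tasks have weight $1/(qn^2)$.

Take any allocation, and let $R_2$ be a resource of size at least $|B|/2$. If $R_2$ holds $s$ or a task of $A$, then $\hat d\ge1+\beta$. Otherwise we call the allocation *regular*. In that case $A\cup\{s\}$ is on the other resource $R_1$, and every path pays at least $1$ for its first task. Thus $\hat d\ge1$ always holds. The edge weights on any path sum to at most $2\beta$, so the instance is $\kappa$-constrained.

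In the satisfiable case, allocate $V(H)$ according to the coloring. Put $A$ with $s$, put $B$ with $t$, and put $v_i$ and $v_i'$ with the node represented by $v_i$. The resource of $s$ has size at most $(1+1/q)K$. The cost is therefore at most $1+(4+\beta)/q$.

In the negative case, we claim that every allocation costs at least $1+\beta-\beta/q$. It suffices to consider regular allocations. Since $|B|/2>n_0$, some task of $B$ is on $R_2$. If $t$ is on $R_1$, an edge of weight $\beta$ is cut. Otherwise $s$ and $t$ are separated, and we consider the gadget of a bichromatic conflict. If each $v_i$ is collocated with the node it represents, then $v_1,\dots,v_{2q}$ has transfer cost $\beta$. If not, let $v_i$ be the first exception. The subpath up to $v_i$ pays at least $\beta-\beta_i-\beta/q$, and the route from $v_i$ to the represented node pays at least $\beta_i$. This proves the claim. As $q$ grows, the gap tends to $1+\beta=(\kappa+1)/2$.

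For general acyclic graphs, omit the tasks $v_i'$ and join $v_i$ directly to the represented node by an edge of weight $\beta_i$. The edge weights on any path now sum to at most $\beta$, so the same argument applies with $\beta:=\kappa-1$. ∎

These graphs have polynomial size. Hardness for SPD graphs, shown in [1] for a concise encoding, therefore also holds for the explicit encoding when weights need not be uniform.

## III. Algorithms

The analysis in [1] compares an allocation with a continuous solution, in which task $v$ receives a share $x(v)\le1$ of the total capacity $c$ and costs $w(v)/x(v)$. This lower bound is too weak for small $c$. Let $c=2$, and take isolated tasks: one of weight $1$, $m$ of weight $1/m$, and $m^2$ of weight $1/m^2$. The continuous cost is $3/2$. In an allocation, however, some resource has size at least $m^2/2$. Either it holds one of the first $m+1$ tasks, or all of them share the other resource. In both cases the cost is at least $m/2$. Our algorithms therefore also guess information about the sizes of the resources.

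### A. General Acyclic Graphs

For $y:V\to\mathbb R_{\ge0}$, let $\|y\|:=\max_P\sum_{v\in P}w(v)y(v)$. This function is monotone, homogeneous, and subadditive. A linear program can minimize such a maximum over paths by using one completion-time variable per task.

A *limit function* $s$ assigns a positive integer to each task. It is *packable* if some allocation puts every $v$ on a resource of size at most $s(v)$. Such an allocation has $\hat d\le\|s\|$. The *volume* of $s$ is $\operatorname{vol}(s):=\sum_v1/s(v)$.

Fix an allocation $r^*$ that minimizes $\hat d$, and let $s^*(v):=n(r^*(v))$. Then $\|s^*\|=\widehat{\mathrm{OPT}}$ and $\operatorname{vol}(s^*)\le c$. Set $\lambda:=\lceil2+\ln n\rceil$.

**Lemma III.1.** *A greedy algorithm respects the limits $s$ with the minimum number of resources. This number is at most $\operatorname{vol}(s)+1+\ln n$ if $s\le n$, and at most $\operatorname{vol}(s)+\lambda$ in general.*

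*Proof.* Sort the tasks by nondecreasing limit. Repeatedly take the first unplaced task $v$, and fill a new resource with the first $s(v)$ unplaced tasks, or with all that remain.

Consider any solution, with sizes $n_1\le n_2\le\cdots$. At most $n_1+\dots+n_{k-1}$ tasks have a limit below $n_k$. By induction, the first $k$ greedy resources hold at least $n_1+\dots+n_k$ tasks. This proves optimality.

Suppose that $s\le n$ and that $m$ resources are used, with first limits $a_1,\dots,a_m$. For $k<m$, the tasks on resource $k$ have volume at least $a_k/a_{k+1}\ge1-\ln(a_{k+1}/a_k)$. Summing gives $\operatorname{vol}(s)\ge m-1-\ln n$. In general, truncating $s$ at $n$ raises the volume by at most $1$. ∎

**Theorem III.2.** *For every fixed $\varepsilon>0$, there is a polynomial-time $(4+\varepsilon)\kappa$-approximation for $\kappa$-constrained instances with any acyclic graph and any $c$.*

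*Proof.* By (1) and a rescaling of $\varepsilon$, it suffices to achieve $\hat d\le4(1+\varepsilon)\widehat{\mathrm{OPT}}$.

First let $c\ge2\lambda$. For each task $v$, let $(x_{vi})_{i\le n}$ be a probability distribution, and put $y(v):=\sum_i i\,x_{vi}$. Minimize $\|y\|$ subject to $\sum_{v,i}x_{vi}/i\le c$. Since $s^*$ gives a feasible solution, $\|y\|\le\widehat{\mathrm{OPT}}$. By Jensen's inequality, $\sum_v1/y(v)\le c$. Hence $s:=\lceil2y\rceil\le3y$ has volume at most $c/2\le c-\lambda$ and is packable.

Now let $c<2\lambda$. Round the sizes of the nonempty resources of $r^*$ up to numbers of the form $\lfloor(1+\varepsilon)^i\rfloor$, obtaining $a_1\le\dots\le a_m$. There are $2^{O(c+\varepsilon^{-1}\log n)}$ such sequences, so we can try all of them. For each task, let $(x_{vk})_{k\le m}$ be a probability distribution, and put $y(v):=\sum_ka_kx_{vk}$. Minimize $\|y\|$ subject to $\sum_vx_{vk}\le a_k$ for all $k$. For the correct sequence, $\|y\|\le(1+\varepsilon)\widehat{\mathrm{OPT}}$.

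Let $k(v)$ be the least $k$ with $x_{v1}+\dots+x_{vk}\ge1/2$. Then $a_{k(v)}\le2y(v)$, and at most $2(a_1+\dots+a_k)$ tasks have $k(v)\le k$. Fill resources of capacities $2a_1,\dots,2a_m$ with the tasks in order of $k(v)$. Task $v$ lands on a resource of index at most $k(v)$, whose size is at most $4y(v)$. ∎

### B. Approximation Scheme for SPD Graphs

A dynamic program over the SPD tree could count the tasks of each rounded size, but logarithmically many counters lead to superpolynomial time. We instead cut the tree into $O(\log n)$ pieces, enumerate a short description of each piece, and coordinate the pieces by a linear program. The main difficulty is to find suitable pieces with polynomially many guesses.

Let $\varepsilon=1/h$ for an integer $h\ge2$. As $\widehat{\mathrm{OPT}}$ lies between $\|\mathbf 1\|$ and $n\|\mathbf 1\|$, we can guess a number $T=(1+\varepsilon)^i\|\mathbf 1\|$ with $\widehat{\mathrm{OPT}}\le T\le(1+\varepsilon)\widehat{\mathrm{OPT}}$.

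The *duration* of task $v$ under $y$ is $w(v)y(v)$, rounded down to a multiple of $\varepsilon T/n$. The duration of a subgraph is the largest total duration of a path in it. Durations add under serial composition, and the maximum is taken under parallel composition. The duration of $G$ lies between $\|y\|-\varepsilon T$ and $\|y\|$. We only need the $O(hn)$ possible durations up to $3T$.

#### 1) A reference solution

Among the limit functions with values at most $n$, let $g$ have minimum volume subject to duration at most $T$. Let $g'$ have minimum volume subject to duration at most $(1+4\varepsilon)T$. Both are computed by storing the least volume for each tree node and each duration. We have $\|g\|\le(1+\varepsilon)T$ and $\operatorname{vol}(g)\le\operatorname{vol}(s^*)\le c$.

If $g'$ is packable, we obtain an allocation with $\hat d\le(1+5\varepsilon)T$. From now on, assume that it is not. This assumption ties $g$ to the unknown $s^*$.

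**Lemma III.3.** *Let $X:=\{v:g(v)<h\le s^*(v)\}$. Then $|X|\le h^2\lambda$ and $\sum_{v:\,g(v)\ge h}1/g(v)\le3h\lambda$.*

*Proof.* The function $s':=g+\lfloor\varepsilon g\rfloor+\lfloor\varepsilon s^*\rfloor$ satisfies $\|s'\|\le(1+4\varepsilon)T$. Its truncation at $n$ is thus a candidate for $g'$. Lemma III.1 gives

$$c<\operatorname{vol}(g')+1+\ln n\le\operatorname{vol}(s')+\lambda.$$

Hence the nonnegative terms $1/g(v)-1/s'(v)$ sum to less than $\lambda$. For $v\in X$ we have $s'(v)\ge g(v)+1$, so the term is at least $1/h^2$. If $g(v)\ge h$, then $s'(v)\ge(1+\varepsilon/2)g(v)$, so the term is at least $\varepsilon/(3g(v))$. ∎

#### 2) Types

Call a resource of $r^*$ *large* if its size is at least $h$. Let $a_1\le\dots\le a_m$ be the sizes of the large resources. Set $N_j:=(1+\varepsilon)^j$ and $L:=\lceil\log_{1+\varepsilon}n\rceil$. Large resource $k$ belongs to *class* $j$ if

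$$N_{j-1}<a_1+\dots+a_k\le N_j.$$

Let $J\subseteq\{1,\dots,L\}$ be the set of nonempty classes. For $j\in J$, let $k_j$ be the first resource of class $j$, and let $\sigma_j$ be $a_{k_j}$ rounded down to a power of $1+\varepsilon$. Then $h/2\le\sigma_j\le\min\{N_j,n\}$. Write $\sigma_j^+$ for the $\sigma$-value of the next class in $J$, with $\sigma_j^+:=n$ for the last class. Since $\sigma$ is nondecreasing, there are $2^{O(L)}$ possibilities for $(J,\sigma)$.

A class $j$ is *low* if $N_j\le M:=h^3\lambda$, and *high* otherwise. Let $j_0$ be the first high class, if there is one. A *typing* gives every task one of the following types:

- $S_i$, of value $i$, for $1\le i<h$;
- $C_j$, of value $\sigma_j$, for $j\in J$;
- $C_*$, of value $\sigma_{j_0}$, if $j_0$ exists.

Type $C_j$ is low or high according to its class. Type $C_*$ is neither. Durations under a typing are computed from the values. The *small volume* of a typing is the sum of $1/i$ over all tasks with a type $S_i$.

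The *target typing* $\tau^*$ is defined as follows. If $s^*(v)=i<h$, then $v$ has type $S_i$. Otherwise, let $j$ be the class of its resource. If $j$ is low, $v$ has type $C_j$. If $j$ is high and $v\in X$, it has type $C_*$. In the remaining case it has type $C_{j'}$, where

$$j':=\max\big(\{j\}\cup\{i\in J:\sigma_i\le\varepsilon g(v)\}\big).$$

**Lemma III.4.** *Under $\tau^*$, the following statements hold.*

*(a) The duration of $G$ is at most $U:=(1+2\varepsilon)T$.*

*(b) For $j\in J$, at most $N_j$ tasks have a type $C_i$ with $i\le j$. At most $\varepsilon M$ tasks have type $C_*$.*

*(c) A task $v$ of high type $C_j$ satisfies $h\le g(v)\le h\sigma_j^+$.*

*Proof.* The value of $v$ is at most $s^*(v)+\varepsilon g(v)$, which gives (a). No task moves to an earlier class, and $|X|\le\varepsilon M$, which gives (b). In (c), the lower bound holds because $v\notin X$. The upper bound follows from the maximality of $j'$, or from $g\le n$ for the last class. ∎

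Any typing with roughly these counts yields an allocation. Let $\gamma:=(1+13\varepsilon)(1+\varepsilon)$.

**Lemma III.5.** *Suppose that a typing has the following properties.*

*(i) For every $i<h$, the number of tasks of type $S_i$ is divisible by $i$. The small volume is at most that of $\tau^*$.*

*(ii) For every $j\in J$, at most $(1+13\varepsilon)N_j$ tasks have a type $C_i$ with $i\le j$, where $C_*$ is counted as $C_{j_0}$.*

*Give tasks of type $S_i$ the limit $i$, and give every other task, of value $a$, the limit $\lceil\gamma(1+\varepsilon)a\rceil$. These limits are packable and exceed the values by a factor of at most $1+O(\varepsilon)$.*

*Proof.* The small volume of $\tau^*$ equals the number of nonempty resources of $r^*$ that are not large. By (i), the tasks of the types $S_i$ therefore fit on $c-m$ resources.

Give the remaining resources the capacities $\lceil\gamma a_1\rceil,\dots,\lceil\gamma a_m\rceil$, and fill them with the other tasks in order of class. The first $k_j$ of them have total capacity greater than $\gamma N_{j-1}=(1+13\varepsilon)N_j$. By (ii), a task counted as $C_j$ lands on one of these. The size of its resource is at most $\lceil\gamma a_{k_j}\rceil\le\lceil\gamma(1+\varepsilon)\sigma_j\rceil$. The ceiling adds at most $1\le2\varepsilon\sigma_j$. ∎

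#### 3) Pieces

Let $\delta:=\varepsilon^2$. A task of high type $C_j$ has *mass* $\mu_j:=2^{-\lceil\log_2N_j\rceil}$, and all other tasks have mass $0$. Thus $1/(2N_j)<\mu_j\le1/N_j\le\delta$. Under $\tau^*$, each high type has total mass at most $1$.

We order the tasks from left to right in the SPD tree. The next lemma cuts this order into runs of small mass without knowledge of $\tau^*$.

**Lemma III.6.** *From $g$ we can compute $n^{O(h^3\log h)}$ nonempty sets $Z\subseteq V$, each of size $O(h^3\log h\log n)$. For at least one of them, every run of consecutive tasks outside $Z$ has mass at most $\delta$ under $\tau^*$.*

*Proof.* Represent the tasks with $g(v)\ge h$, in order, by adjacent half-open intervals of length $1/g(v)$, starting at $0$. By Lemma III.3, they fit into $[0,3h\lambda)$. By Lemma III.4(c), these tasks carry all the mass. Spread the mass of each task uniformly over its interval. A task of high type $C_j$ then has density

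$$\mu_j\,g(v)\le h\sigma_j^+/\sigma_j.\tag{2}$$

Divide $[0,3h\lambda)$ into half-open unit cells, and keep halving every cell whose mass exceeds $\delta$. In a cell of length $2^{-i}$, tasks of density at most $\delta2^{i-1}$ contribute at most $\delta/2$. If the cell is halved, more than $\delta/2$ of its mass comes from denser tasks. By (2), their classes satisfy $2^i<2h^3\sigma_j^+/\sigma_j$. Each high type has mass at most $1$, so the number of halved cells of length $2^{-i}$ is at most $2/\delta$ times the number of such classes. Summing over $i\ge0$, the total number of halvings is at most

$$2h^2\sum_{j\in J}\Big(2+3\log_2h+\log_2\frac{\sigma_j^+}{\sigma_j}\Big)\le2h^2\big(L(2+3\log_2h)+\log_2n\big)=:K,$$

because the logarithms of the ratios telescope. Note that $K\in O(h^3\log h\log n)$.

A subdivision with at most $K$ halvings is a binary forest with at most $3h\lambda+2K$ nodes, and one bit per node describes it. We enumerate all these subdivisions. For each, let $Z$ consist of the first task and of all tasks whose interval contains the left endpoint of a cell. The intervals of a run outside $Z$ lie in a single cell. For the subdivision constructed above, every run thus has mass at most $\delta$. ∎

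Given $Z$, call a tree node a *key* if it belongs to $Z$ or if both of its subtrees meet $Z$. There are $2|Z|-1$ keys. The *spine* of a key consists of its proper ancestors below the next key, or of all its proper ancestors if there is no key above it. From each spine node hangs one subtree that avoids $Z$.

The tasks in the subtrees hanging from one spine form a *piece*, which may be empty. Each task in $Z$ is a piece of its own. This partitions $V$ into $p\le3|Z|$ pieces. The tasks hanging to the left of a spine are consecutive, and so are those to the right. For the set $Z$ promised by Lemma III.6, every piece therefore has mass at most $2\delta$ under $\tau^*$.

If the subtree at a key has duration $x\ge0$, then the subtree at the top of its spine has duration $\max\{x+\alpha,\beta\}$, where $\alpha$ and $\beta$ depend only on the typing of the piece. To see this, start with $(\alpha,\beta)=(0,0)$ and move up. A hanging subtree of duration $u$ changes the pair to $(\alpha+u,\beta+u)$ at a serial node and to $(\alpha,\max\{\beta,u\})$ at a parallel node.

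We call $\alpha$ and $\beta$ the *parameters* of the piece. A task in $Z$ has its duration as its only parameter. The duration of $G$ is then $F(t)$, where $t$ is the vector of all $f\le5|Z|$ parameters. Here $F$ is a formula over $+$ and $\max$ that depends only on $Z$ and uses each parameter once.

**Lemma III.7.** *For such a formula $F$, we can list at most $(e(h+2))^f$ vectors $t'$ with $F(t')\le(1+\varepsilon)U$, such that every $t\ge0$ with $F(t)\le U$ satisfies $t\le t'$ for some listed $t'$.*

*Proof.* We first construct a positive vector $\pi$ with $F(\pi)=1$ and $\sum_it_i/\pi_i\le fF(t)$ for all $t\ge0$. For a single variable, take $\pi=1$. Otherwise, let $F$ combine subformulas with $f_1$ and $f_2$ variables. For a maximum, concatenate their vectors. For a sum, first scale them by $f_1/f$ and $f_2/f$. Both properties are preserved in either case.

Given $t$ with $F(t)\le U$, put $z_i:=\lceil t_i/(\varepsilon U\pi_i)\rceil$ and $t_i':=\varepsilon U\pi_iz_i$. Then $t\le t'\le t+\varepsilon U\pi$. Since $F$ is monotone, homogeneous, and subadditive, $F(t')\le(1+\varepsilon)U$. Moreover, $\sum_iz_i\le(h+1)f$. There are $\binom{(h+2)f}{f}\le(e(h+2))^f$ nonnegative integer vectors $z$ with this property. We list the corresponding vectors $t'$ that satisfy $F(t')\le(1+\varepsilon)U$. ∎

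#### 4) Combining the pieces

We use the following form of the rounding argument of Beck and Fiala [6] and Karp et al. [7].

**Lemma III.8.** *Consider disjoint finite sets of options, with a probability distribution on each set. Every option has a cost and a nonnegative vector whose entries sum to at most $\Delta$. In polynomial time, we can select one option per set such that the total cost is at most its expectation, and each coordinate of the sum of the vectors exceeds its expectation by at most $2\Delta$.*

*Proof.* Let $\Phi$ be the set of options with probability strictly between $0$ and $1$, and suppose that it is nonempty. At most $|\Phi|/2$ sets meet $\Phi$. Call a coordinate *active* if its entries over $\Phi$ sum to more than $2\Delta$. Fewer than $|\Phi|/2$ coordinates are active. Hence some nonzero change of the probabilities on $\Phi$ preserves the total probability of each set and the expectation of each active coordinate.

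Move in this direction or its opposite, whichever does not raise the cost, until $\Phi$ shrinks. Repeat until $\Phi$ is empty. From the moment a coordinate is inactive, it can grow by at most $2\Delta$ in total. ∎

The *signature* of a typed piece records its number of tasks of type $S_i$ modulo $i$, for each $i<h$. It also records the exact number of tasks of each low type and of type $C_*$. Given a vector $t'$ and a signature for every piece, a typing of a piece is *admissible* if it has the given signature, its parameters are bounded by the corresponding entries of $t'$, and its mass is at most $2\delta$.

**Algorithm 1.** For each candidate $T$, compute $g$ and $g'$. If $g'$ is packable, record its greedy allocation. Otherwise, perform the following steps.

1. Enumerate $(J,\sigma)$, a set $Z$ from Lemma III.6, and a vector $t'$ from Lemma III.7.
2. Enumerate signatures for the pieces, with a total of at most $N_j$ tasks of each low type $C_j$ and at most $\varepsilon M$ tasks of type $C_*$.
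3. Find a distribution over the admissible typings of each piece that minimizes the total expected small volume. The constraints are that, for each $j\in J$, the expected total number of tasks of types $C_i$ with $i\le j$ is at most $N_j$. Skip the guess if this linear program is infeasible.
4. Apply Lemma III.8 with $\Delta=2\delta$. The cost of an option is its small volume, and its vector lists the mass of each high type.
5. Form the limits of Lemma III.5. If they are packable, record the greedy allocation.

Return the recorded allocation with the least $\hat d$.

**Theorem III.9.** *For every SPD graph and every $c$, an allocation with $\hat d\le(1+\varepsilon)\widehat{\mathrm{OPT}}$ can be computed deterministically in time $n^{O(1/\varepsilon^5)}$ times a polynomial in the input length. On $\kappa$-constrained instances, this is a $(1+\varepsilon)\kappa$-approximation.*

*Proof.* Fix the correct $T$, and assume as above that $g'$ is not packable. Consider the correct $(J,\sigma)$, the set $Z$ promised by Lemma III.6, a vector $t'$ that dominates the parameters of $\tau^*$, and the signatures of $\tau^*$. This guess is enumerated by Lemmas III.4 and III.7. For it, $\tau^*$ is admissible on every piece and feasible in Step 3.

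Let $\tau$ be the typing obtained in Step 4. Its small volume is at most that of $\tau^*$. Under $\tau^*$, the tasks of type $S_i$ fill whole resources of size $i$. The signatures preserve their number modulo $i$, so $\tau$ satisfies condition (i) of Lemma III.5.

The signatures also preserve the counts of the low types and of $C_*$. This gives condition (ii) for low classes. The count of a high type $C_i$ exceeds its expectation by at most $4\delta/\mu_i\le8\delta N_i$. For a high class $j$, the number in (ii) is thus at most

$$N_j+8\delta\sum_{i\le j}N_i+\varepsilon M\le\big(1+8\varepsilon(1+\varepsilon)+\varepsilon\big)N_j\le(1+13\varepsilon)N_j.$$

The duration under $\tau$ is at most $F(t')\le(1+\varepsilon)U$. By Lemma III.5, Step 5 records an allocation with

$$\hat d\le(1+O(\varepsilon))\big((1+\varepsilon)U+\varepsilon T\big)\le(1+O(\varepsilon))\,\widehat{\mathrm{OPT}}.$$

It remains to bound the running time. Since $p,f\in O(h^3\log h\log n)$, Step 1 has $n^{O(h^5)}$ choices. There are at most $(h!)^p\le n^{O(h^5)}$ choices for the residues. The number of ways to distribute a count of at most $N$ over $p$ pieces is

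$$\binom{N+p}{p}=\sum_i\binom Ni\binom pi\le\sum_i\frac{(Np)^i}{(i!)^2}\le e^{2\sqrt{Np}}.$$

The $N_j$ grow geometrically, so $\sum_{j\text{ low}}\sqrt{N_j}\in O(h\sqrt M)$. The exact counts therefore have $e^{O(h\sqrt{Mp})}\le n^{O(h^5)}$ possibilities.

For Step 3, consider any objective that sums, over the tasks of a piece, a function of their types. We can minimize it over the admissible typings by dynamic programming, first in the hanging subtrees and then along the spine. A state consists of a duration or a pair $(\alpha,\beta)$, a partial signature, and a mass. Durations take $O(hn)$ values, and there are at most $h!\,e^{O(h\sqrt M)}$ partial signatures. Masses up to $2\delta$ take $O(n)$ values, because they are multiples of the smallest $\mu_j$, which exceeds $1/(4n)$.

This dynamic program is a separation oracle for the dual linear program, which has $p+|J|$ variables. The ellipsoid method [8] thus finds an optimal solution of polynomial support, or detects infeasibility, with polynomially many calls. Rescaling $\varepsilon$ and applying (1) completes the proof. ∎

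### C. Non-Computationally Constrained Problems

Theorem II.2 excludes a constant ratio for arbitrary transfer costs unless P = NP. A sublinear ratio is nevertheless possible. Let $D$ be the largest number of edges on a path.

**Theorem III.10.** *There is a polynomial-time $O(\min\{D+1,\sqrt{n\log n}\})$-approximation for all acyclic graphs, all transfer costs, and all $c$.*

*Proof.* Fix an allocation that minimizes $d$. Guess the largest weight $b_0\le\mathrm{OPT}$ of an edge that it cuts, with $b_0:=0$ if there is none.

For $0\le j<K:=\lceil\log_2n\rceil+1$, let $m_j^*$ be the number of its resources with size in $(2^{j-1},2^j]$. Set $q:=\max\{1,\lfloor c/(2K)\rfloor\}$ and $m_j:=q\lceil m_j^*/(2q)\rceil$. If $q=1$, then $m_j\le m_j^*$. Otherwise, $\sum_jm_j\le c/2+qK$. In both cases $\sum_jm_j\le c\le4Kq$, so we can guess $(m_j)$ among $2^{O(K)}$ vectors.

Provide $m_j$ resources of capacity $2^{j+1}$ for each $j$, and write $a_k$ for the capacity of resource $k$. Merge the resources of the optimum in pairs within each size range, leaving at most one unpaired. The result respects these capacities and cuts no new edge. The capacity of each task's resource is at most four times its former size.

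Consider nonnegative variables $x_{vk}$ and $x_{uvk}=x_{vuk}$, for all $u,v\in V$, subject to

$$\sum_kx_{vk}=1,\qquad\sum_vx_{vk}\le a_k,\qquad x_{uvk}\le x_{vk},\qquad\sum_ux_{uvk}\le a_kx_{vk}.$$

Require that $z_{uv}:=1-\sum_kx_{uvk}$ is a pseudometric that vanishes on all edges of weight above $b_0$. With $y(v):=\sum_ka_kx_{vk}$, minimize

$$\max_P\Big(\sum_{v\in P}w(v)y(v)+\sum_{e\in P}b(e)z_e\Big).$$

The merged allocation is feasible, with $x_{uvk}$ indicating that $u$ and $v$ are both on resource $k$. The optimum of this linear program is thus at most $4\,\mathrm{OPT}$.

*Clustering.* Let $\rho:=\lceil\sqrt{n\ln n}\rceil$. While unclustered tasks remain, pick one as a center $v$. Let $B_i$ be the set of unclustered tasks within distance $i/(4\rho)$ of $v$. Some $i\in\{0,\dots,\rho-1\}$ satisfies $|B_{i+1}|\le n^{1/\rho}|B_i|$. Make $B_i$ a cluster, and mark the tasks in $B_{i+1}\setminus B_i$. In total, at most $(n^{1/\rho}-1)n\in O(\rho)$ tasks are marked.

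Tasks at distance $0$ stay together, so every edge between clusters has weight at most $b_0$. On any path, these edges therefore cost at most $D\cdot\mathrm{OPT}$. Moreover, those with $z_e>1/(4\rho)$ cost at most $16\rho\,\mathrm{OPT}$, and each of the others has a marked endpoint. Hence they also cost at most $O(\rho)\,\mathrm{OPT}$.

*Placing the clusters.* For a cluster $Q$ with center $v$, let $\xi_k:=|Q|^{-1}\sum_{u\in Q}x_{uvk}$. All tasks of $Q$ are within distance $1/4$ of $v$, so $\sum_k\xi_k\ge3/4$. Since $\xi_k\le a_kx_{vk}/|Q|$, the indices with $a_k<|Q|/8$ contribute at most $1/8$ to this sum.

Let $u_0$ minimize $y$ on $Q$, and let $I:=\{k:a_k>8y(u_0)\}$. Then

$$\sum_{k\in I}\xi_k\le\sum_{k\in I}x_{vk}\le\sum_{k\in I}x_{u_0k}+z_{u_0v}\le\frac38.$$

The indices with $|Q|/8\le a_k\le8y(u_0)$ thus contribute at least $1/4$. Restrict $\xi$ to them and normalize. Doing so for all clusters assigns them fractionally to resources, with load at most $4\sum_ux_{uk}\le4a_k$ on resource $k$.

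By the theorem of Shmoys and Tardos [9], a fractional assignment can be rounded within its support in polynomial time, so that each load grows by at most the largest item fractionally assigned there. Resource $k$ then has size at most $12a_k$, which is at most $96y(u)$ for each of its tasks $u$. The processing cost is therefore $O(\mathrm{OPT})$, and only edges between clusters are cut. ∎

## IV. Related Work

The model, the continuous relaxation, and the idea of filling resources in sorted order are due to Eidenbenz and Locher [1]. We know of no later improvement of their approximation ratio. Operator placement has since been studied in several systems settings. For example, Khare et al. [10] use latency predictions to place acyclic streaming graphs.

Choosing limits of small volume is a *discrete time-cost tradeoff problem*, for which Skutella [11] gave bicriteria algorithms. The threshold rounding in Theorem III.2 is of the same kind and goes back to the filtering technique of Lin and Vitter [12]. Packing tasks with given limits is the unit-size case of *bin packing with fragile objects* [13].

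Bamas, Li, and Rohwedder [14] add many *packing constraints to dynamic programs* in a general framework. Their polynomial-time algorithms violate the constraints by a factor of roughly $n^\varepsilon\operatorname{polylog}n$, whereas we need a factor $1+\varepsilon$ for logarithmically many constraints. We obtain it from the structure in Lemmas III.3 and III.6. Guessing logarithmically many numbers through a bound on their sum is familiar from the multiple knapsack scheme of Chekuri and Khanna [15]. The vector $\pi$ in Lemma III.7 is an explicit instance of Lozanovskii's factorization [16].

The encoding of Label Cover by conflicts follows the work of Kasperski and Zieliński on *min-max network problems* [5]. Theorem II.2 realizes it in a streaming graph while bounding the total edge weight of every path. Davies et al. [17] derive a metric from a lifted linear program and cluster it in order to *schedule with communication delays*. Theorem III.10 combines this approach with Awerbuch's ball growing [18].

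## V. Conclusion

Computationally constrained task allocation admits a constant-factor approximation for every acyclic topology and every number of resources. On SPD graphs, the processing cost can be approximated arbitrarily well, although the exponent of our running time is too large for practical use. The exact thresholds remain open: they lie between $(\kappa+1)/2$ and $\kappa$ for SPD graphs, and between $\kappa$ and $4\kappa$ in general, assuming P ≠ NP. It is also open whether a subpolynomial ratio is possible for arbitrary transfer costs.
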